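# A Short Proof of the Localization Error Bound for Multiscale Viterbi Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the multiscale Viterbi decoder of Yang, Chen, Maddah-Ali, Grover, Kar and Kovačević, which recovers a walk on a partitioned graph from Gaussian observations. Their main theorem bounds its expected Hamming error for every graph, partition and true path. We prove this theorem by taking expectations in two deterministic inequalities. Both involve the same local statistic, so one moment estimate covers errors between clusters and errors within clusters. The resulting bound is stronger: one of the two sums over paths in the original is replaced by a single one of its terms. On super-graphs of bounded degree, including those obtained from random geometric graphs, the new bound is at most linear in the time horizon, whereas the original can grow exponentially.

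## I. Introduction

Measurements from sensor, road and communication networks are naturally indexed by the nodes of a graph. An object moving through such a network raises the signal at one node at a time, and one wishes to recover its trajectory from noisy readings. Yang et al. [1] proposed a fast method for this task. It groups the nodes into clusters, finds the best walk through the clusters, and reports the strongest node in each visited cluster.

In this paper, we revisit their main result [1, Theorem 3], which bounds the expected number of time points at which the reported node is wrong. The proof in [1] counts within-cluster errors only at the times when the cluster is decoded correctly. That set of times is random and depends on the same observations as the errors. To handle this dependence, the proof groups all node sequences by their cluster sequences, separates two events by independence, and rearranges a sum over error patterns in each group. It then applies a second Chernoff bound and maximizes over subsets of times.

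None of these steps is needed. We charge one error whenever the true node is matched or beaten inside its own cluster, *whether or not the decoder visits that cluster*. This event involves a single time point and does not refer to the decoder. The overcount loses nothing against [1], because the term of their bound indexed by the true path already pays for every time point. We use no result of [1]. We do correct a misprint in its weight function $\theta$, which as printed is identically zero (Section V).

We then turn to random geometric graphs, where the stronger inequality gives a closed-form bound in the original graph for every time horizon.

The closest earlier work is [1], and we know of no other proof of its theorem. Our numbering and comparisons refer to the arXiv version; we have not consulted the text of the journal version [2]. We keep two ingredients of [1]. The first is the Chernoff and union bound over trellis paths, which is classical for convolutional codes [3]. The second is the truncation and Cauchy–Schwarz estimate that defines $\theta$. Both are proved in full below. Treating errors inside a subset separately from errors in the sequence of subsets is familiar from parallel transitions in trellis-coded modulation [4]. Our contribution is to make this separation pointwise, which removes the joint analysis of the two scales and improves the bound.

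Related lines of work merge states to accelerate dynamic programming [5], or test whether a hidden path is present at all [6], [7]. We use no results from them.

## II. System Model and Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite graph and write $[T]=\{1,\dots,T\}$. The *true path* $\mathbf p^*=(v_1^*,\dots,v_T^*)$ is an arbitrary fixed walk in $\mathcal G$. We observe

$$
y_t(v)=\mu\,\mathbf 1\{v=v_t^*\}+\sigma\,\xi_t(v),\qquad t\in[T],\ v\in\mathcal V,
$$

where $\mu,\sigma>0$ and the $\xi_t(v)$ are independent standard normal variables.

### A. The Multiscale Viterbi Decoder

Fix any partition of $\mathcal V$ into $m$ nonempty clusters. In the *super-graph*, two clusters, possibly equal, are adjacent if an edge of $\mathcal G$ joins them. A *coarse path* is a walk $\mathcal P=(C_1,\dots,C_T)$ in the super-graph, and $\sum_{\mathcal P}$ ranges over all coarse paths. The clusters $C_t^*\ni v_t^*$ form a coarse path $\mathcal P^*$.

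Put $u_t(C)=\max_{v\in C}y_t(v)$. The decoder [1, Algorithm 3] has two steps, in which ties may be broken arbitrarily.

1. By dynamic programming, find a coarse path $\hat{\mathcal P}=(\hat C_1,\dots,\hat C_T)$ that maximizes $\sum_t u_t(C_t)$.
2. Output $\hat{\mathbf p}=(\hat v_1,\dots,\hat v_T)$, where $\hat v_t$ maximizes $y_t$ on $\hat C_t$.

### B. Error Metrics

The *Hamming distance* is

$$
D_H(\hat{\mathbf p},\mathbf p^*)=\sum_{t=1}^T\mathbf 1\{\hat v_t\ne v_t^*\}.
$$

Its counterpart on the super-graph is $|\Delta(\hat{\mathcal P})|$, where

$$
\Delta(\mathcal P)=\{t\in[T]:C_t\ne C_t^*\}.
$$

Given a metric $d$ on nodes or on clusters, the *destination distance* is $d(\hat v_T,v_T^*)$ or $d(\hat C_T,C_T^*)$, respectively.

## III. An Upper Bound on the Localization Error

We begin with notation. Let $\Phi$ be the standard normal distribution function, $Q=1-\Phi$, and $x_+=\max(x,0)$. Put

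$$
s=\frac{\mu}{2\sigma^2},\qquad a=s\sigma=\frac{\mu}{2\sigma}.
$$

For an integer $l\ge1$, and with $z=\Phi^{-1}(\eta)\in[-\infty,\infty]$, define

$$
\theta(l)=\min_{\eta\in[0,1]}\left\{l\eta^{l-1}e^{-a^2}\Phi(z-a)+\sqrt{\frac{l^2(1-\eta^{2l-1})}{2l-1}}\;e^{-a^2/2}\sqrt{Q(z-2a)}\right\}. \tag{1}
$$

This is the weight $\theta(\mu/(2\sigma^2),l)$ of [1], with its two Gaussian integrals evaluated correctly (Section V). The weight of a coarse path is

$$
w(\mathcal P)=\prod_{t\in\Delta(\mathcal P)}\theta(|C_t|),
$$

so that $w(\mathcal P^*)=1$.

The analysis uses one statistic, which compares the best wrong node of a cluster $C$ with the true node:

$$
R_t(C)=\max_{v\in C\setminus\{v_t^*\}}e^{\,s\,(y_t(v)-y_t(v_t^*))}.
$$

An empty maximum is $0$. The cluster $C$ may or may not contain $v_t^*$.

**Lemma 1.** For every time $t$ and every cluster $C$, we have $\mathbb E\,R_t(C)\le\theta(|C|)$.

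*Proof.* Let $l=|C|$ and let $Z$ be standard normal. The maximum in $R_t(C)$ runs over at most $l$ pure-noise observations. These are independent of $y_t(v_t^*)$, and $\mathbb E\,e^{-sy_t(v_t^*)}=e^{-3a^2/2}$. The maximum of $l$ independent standard normals has density $l\Phi^{l-1}\Phi'$, so

$$
\mathbb E\,R_t(C)\le e^{-3a^2/2}\;\mathbb E\big[l\,\Phi(Z)^{l-1}e^{aZ}\big].
$$

Split the last expectation at $z=\Phi^{-1}(\eta)$. Using $\Phi(Z)\le\eta$ on $\{Z\le z\}$ and Cauchy–Schwarz on $\{Z>z\}$, we bound it by

$$
l\eta^{l-1}\,\mathbb E\big[e^{aZ};Z\le z\big]+\Big(\int_\eta^1l^2x^{2l-2}\,dx\Big)^{1/2}\Big(\mathbb E\big[e^{2aZ};Z>z\big]\Big)^{1/2}, \tag{2}
$$

since $\Phi(Z)$ is uniform on $[0,1]$. By completing the square, the two expectations in (2) equal $e^{a^2/2}\Phi(z-a)$ and $e^{2a^2}Q(z-2a)$. Multiplying by $e^{-3a^2/2}$ and minimizing over $\eta$ gives (1). ∎

We first apply the lemma to the wrong clusters.

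**Theorem 1 (Error on the super-graph).** For every nonnegative function $g$ on coarse paths,

$$
\mathbb E\,g(\hat{\mathcal P})\le\sum_{\mathcal P}g(\mathcal P)\,w(\mathcal P).
$$

*Proof.* Fix $\mathcal P$ and write $\Delta=\Delta(\mathcal P)$. If $\hat{\mathcal P}=\mathcal P$, then $\mathcal P$ scores at least as much as $\mathcal P^*$. Cancelling the common terms gives

$$
\sum_{t\in\Delta}u_t(C_t)\ge\sum_{t\in\Delta}u_t(C_t^*)\ge\sum_{t\in\Delta}y_t(v_t^*).
$$

Since $v_t^*\notin C_t$ for $t\in\Delta$, it follows that

$$
\mathbf 1\{\hat{\mathcal P}=\mathcal P\}\le\prod_{t\in\Delta}R_t(C_t). \tag{3}
$$

The factors belong to different times and are therefore independent. Lemma 1 gives $\Pr(\hat{\mathcal P}=\mathcal P)\le w(\mathcal P)$. Multiply by $g(\mathcal P)$ and sum. ∎

Applying the same lemma to the true clusters gives the main result. To state it in the form of [1], let $f(j)$ be the sum of the $j$ largest of the numbers $\theta(|C_1^*|),\dots,\theta(|C_T^*|)$.

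**Theorem 2 (Hamming distance in the original graph).** For every real $k$,

$$
\mathbb E\,D_H(\hat{\mathbf p},\mathbf p^*)\le k+\sum_{\mathcal P}\big(|\Delta(\mathcal P)|-k\big)_+\,w(\mathcal P)+\sum_{t=1}^T\theta(|C_t^*|). \tag{4}
$$

In particular, the bound of [1, Theorem 3] holds:

$$
\begin{aligned}
\mathbb E\,D_H(\hat{\mathbf p},\mathbf p^*)\le{}&\min_{\delta\in[0,1]}\Big\{\delta T+\sum_{\mathcal P:\,|\Delta(\mathcal P)|>\delta T}|\Delta(\mathcal P)|\,w(\mathcal P)\Big\}\\
&+\sum_{\mathcal P}f\big(T-|\Delta(\mathcal P)|\big)\,w(\mathcal P).
\end{aligned} \tag{5}
$$

*Proof.* If $\hat v_t\ne v_t^*$ and $\hat C_t=C_t^*$, then $\hat v_t$ is a node of $C_t^*\setminus\{v_t^*\}$ with $y_t(\hat v_t)\ge y_t(v_t^*)$, so $R_t(C_t^*)\ge1$. Hence, for all values of the observations,

$$
\mathbf 1\{\hat v_t\ne v_t^*\}\le\mathbf 1\{\hat C_t\ne C_t^*\}+R_t(C_t^*). \tag{6}
$$

Summing over $t$ and using $x\le k+(x-k)_+$ gives

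$$
D_H(\hat{\mathbf p},\mathbf p^*)\le k+\big(|\Delta(\hat{\mathcal P})|-k\big)_++\sum_{t=1}^TR_t(C_t^*).
$$

Taking expectations with Theorem 1 and Lemma 1 proves (4).

For (5), take $k=\delta T$ and use $(x-\delta T)_+\le x\,\mathbf 1\{x>\delta T\}$. The last sum in (4) equals $f(T)w(\mathcal P^*)$, which is one of the nonnegative terms of the last sum in (5). ∎

This completes the proof of the main theorem.

**Remark 1.** The other three general error bounds of [1] are instances of Theorem 1.

- The choices $g=|\Delta|$ and $g=|\Delta|\,\mathbf 1\{|\Delta|>\delta T\}$ give the two bounds on $\mathbb E|\Delta(\hat{\mathcal P})|$ in [1, Theorem 1]. For the second, use $|\Delta|\le\delta T+g$.
- The choice $g(\mathcal P)=d(C_T,C_T^*)$ gives the destination bound on the super-graph [1, Theorem 2].
- The choice $g(\mathcal P)=\max\{d(v,v'):v\in C_T,\ v'\in C_T^*\}$ gives the destination bound in the original graph [1, Theorem 4], because $d(\hat v_T,v_T^*)\le g(\hat{\mathcal P})$.

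**Remark 2.** The Gaussian assumption enters only through Lemma 1. Theorem 1 and (4) therefore hold for any noise that is independent across time, even if it is correlated across nodes. One replaces $\theta(|C|)$ at time $t$ by $\mathbb E\,R_t(C)$, provided these expectations are finite.

## IV. A Case Study on Random Geometric Graphs

The terms of (5) that are absent from (4) can dominate the bound. Suppose that $\mathcal G$ is undirected and that the true path stays in one cluster $C$, which has a neighbor $C'\ne C$. Replacing $C$ by $C'$ at any set of even times produces a coarse path. The last sum in (5) is therefore at least

$$
\frac T2\,\theta(|C|)\,\big(1+\theta(|C'|)\big)^{\lfloor T/2\rfloor}.
$$

Since $\theta>0$, this grows exponentially in $T$ at every fixed signal-to-noise ratio. The corresponding term of (4) is $T\theta(|C|)$. In fact, for a suitable $k$, the whole of (4) grows at most linearly.

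**Corollary 1.** Suppose that every cluster has at most $L$ nodes and at most $\kappa\ge1$ neighbors in the super-graph, counting itself if it has a loop. Then, for all $T$, $\mu$ and $\sigma$,

$$
\mathbb E\,D_H(\hat{\mathbf p},\mathbf p^*)\le(1+e\kappa)\,L\,e^{-\mu^2/(4\sigma^2)}\,T+\ln m .
$$

*Proof.* The computation is in Section VI. ∎

Now fix a realization of a random geometric graph in the unit square with connection radius less than $1/B$. Take as clusters the nonempty cells of the $B\times B$ grid. Edges join only equal or touching cells, so the corollary applies with $\kappa=9$ and $m\le B^2$.

For this partition, [1, Corollary 1] has the smaller constant $9$ in place of $1+9e$. That result concerns the error on the super-graph, and its derivation lets $T\to\infty$; we do not reprove it. Our corollary concerns the error in the original graph and holds for each finite $T$.

## V. Supplementary: The Printed Formula for $\theta$

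This section only matches our statement with that of [1]; no proof depends on it.

The supplement of [1] obtains $\theta$ by multiplying expression (2), written with integrals against the $\mathcal N(0,\sigma^2)$ density, by $e^{s^2\sigma^2/2-\mu s}=e^{-3a^2/2}$ and minimizing over $\eta$. That quantity is exactly (1). When the integrals are evaluated there, however, the factors $\Phi(z-a)$ and $Q(z-2a)$ are written as

$$
Q\big(Q^{-1}(\eta/\sigma)-s\sigma^2\big)\qquad\text{and}\qquad Q\big(Q^{-1}(\eta/\sigma)-2s\sigma^2\big),
$$

and they appear in this form in [1, eq. (14)].

Both printed factors tend to $0$ as $\eta\downarrow0$, while the remaining factors stay bounded. Read literally, the formula gives $\theta\equiv0$, and (5) with $\delta=0$ would say that the decoder never errs. This fails already for two nodes in one cluster with $T=1$, where the error probability is $Q\big(\mu/(\sigma\sqrt2)\big)>0$.

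A correction is therefore necessary. Formula (1) is the value of the integrals derived in [1], with no further relaxation.

## VI. Supplementary: Proof of Corollary 1

Put $c=Le^{-a^2}$. Taking $\eta=1$ in (1) shows that $\theta(|C|)\le c$ for every cluster $C$. Let

$$
\Lambda=\sum_{\mathcal P}e^{|\Delta(\mathcal P)|}\,w(\mathcal P),
$$

and choose $k=\ln\Lambda-1$ in (4). Since $x_+\le e^{x-1}$ for all real $x$, the sum over paths in (4) is at most $e^{-k-1}\Lambda=1$. Hence

$$
\mathbb E\,D_H(\hat{\mathbf p},\mathbf p^*)\le\ln\Lambda+cT .
$$

For each $A\subseteq[T]$, at most $m\kappa^{|A|}$ coarse paths satisfy $\Delta(\mathcal P)=A$. Indeed, $C_1$ has at most $m$ possible values. Each later $C_t$ is determined if $t\notin A$, and has at most $\kappa$ possible values given $C_{t-1}$ if $t\in A$. Therefore

$$
\Lambda\le m\sum_{A\subseteq[T]}(e\kappa c)^{|A|}=m\,(1+e\kappa c)^T,
$$

so $\ln\Lambda\le\ln m+e\kappa cT$. Since $a^2=\mu^2/(4\sigma^2)$, the corollary follows. ∎
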